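\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Neural Networks and Polynomial Approximation.\\ When Interpolating Students Match the Teacher Everywhere}
\author{Claude}
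\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a student network reproduces the outputs of a teacher network on $N$ Gaussian inputs in $\R^d$. Both networks have normalized weights and arbitrary width. We ask how far apart they can be at the \emph{worst} point of the unit ball. For ReLU networks with biases it is known that this distance stays large until $N$ is exponential in $d$. We show that polynomially many samples suffice for analytic activations and for ReLU networks without biases, and we find the exact asymptotics of the distance when $N=d^{\alpha}$, $\alpha>1$.

For smooth activations, at any fixed depth, the distance is a staircase function of $\alpha$. With one hidden layer and a generic activation, its value for $d^\ell\ll N\ll d^{\ell+1}$ is twice the error of best polynomial approximation of the activation in degree $2\ell$. Thus the sample size needed for uniform generalization is essentially the square root of the number of coefficients in the associated polynomial regression model. For ReLU networks the distance is asymptotic to $\pi\beta/(2\log(N/d))$ with one hidden layer, where $\beta=0.2801\ldots$ is Bernstein's constant, and to $1/\sqrt{\pi\log(N/d)}$ at every greater depth. For these networks a sample of size linear in $d$ gives any fixed uniform accuracy, whatever the width and the depth.
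\end{abstract}

\tableofcontents

\section{Introduction}
A generalization bound says that a trained model is accurate on most inputs from the training distribution. In high dimension this leaves out a great deal. A random unit vector in $\R^d$ has inner product of order $d^{-1/2}$ with any fixed direction. A neuron with a unit weight vector is therefore tested on a vanishing part of its range, and the inputs that excite it strongly never occur in a sample of polynomial size. Such inputs are the ones that matter when the distribution shifts, when an adversary picks the input, or when a model is distilled on noise and then applied to structured data.

There is a simple reason to doubt that anything can be said about them. The neuron $\max\{\ip{w}{x}-1/2,0\}$ equals $1/2$ at the unit vector $x=w$, yet it vanishes on all but an exponentially small fraction of the sphere. Localized functions of this sort show that learning ReLU networks to uniform accuracy takes exponentially many samples \cite{BGV23,DM23}.

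Emschwiller, Gamarnik, K{\i}z{\i}lda\u{g} and Zadik \cite{EGKZ20} studied students that interpolate the labels of a teacher, when both have normalized weights. They argued that every such student generalizes in mean square once the sample is large enough, however wide the networks are. They proposed to measure complexity by the number $d^{M}$ of coefficients in a polynomial regression model, where $M$ is the degree needed to approximate the activation on $[-1,1]$. For the mean square error this count is far too large, since norm-based bounds give sample sizes polynomial in the dimension and the inverse accuracy \cite{Bar98,NTS15,GRS18}. We show that the count does govern the \emph{uniform} error of smooth networks, in an exact sense. We also show that ReLU networks without biases, which are the ReLU networks of \cite{EGKZ20}, obey different and more favorable laws.

\subsubsection*{Summary of results}
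Let $X_1,\dots,X_N$ be independent $\mathcal N(0,I_d/d)$ vectors, so that $\|X_i\|_2\approx1$. Let $\Delta$ be the largest possible value of $\sup_{\|x\|_2\leqslant1}|f(x)-\widehat f(x)|$ over normalized networks $f,\widehat f$ with $L$ hidden layers that agree on the sample. Widths are unrestricted, and nothing is assumed about how $\widehat f$ was found. Let $N=d^{\alpha+o(1)}$ with $\alpha>1$, and let $d\to\infty$.

Theorem \ref{thm:smooth} finds the limit of $\Delta$ for every smooth activation and every fixed depth, with or without biases, whenever $2\alpha$ is not an integer. For one hidden layer without biases, and an activation $\sigma$ with no vanishing Taylor coefficient, it reads
\begin{equation}\label{eq:i1}
\Delta\longrightarrow 2\min_{\deg P\leqslant2\lfloor\alpha\rfloor}\ \max_{|t|\leqslant1}|\sigma(t)-P(t)|.
\end{equation}
Least squares can fit a polynomial of degree only $\lfloor\alpha\rfloor$ with this many samples. Interpolating students reach twice that degree. We give an explicit linear estimator whose error is half of \eqref{eq:i1}, which is optimal among guarantees that hold for all teachers at once. For the sigmoid, $d^{\frac12\log_2(1/\epsilon)+O(1)}$ samples give uniform error $\epsilon$ at every depth. This should be compared with the bound $d^{O(\log^L(L/\epsilon))}$ of \cite{EGKZ20} for the mean square error. Already for $L=1$, no learner can manage with $d^{o(\log(1/\epsilon))}$ samples (Theorem \ref{thm:all}).

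For ReLU networks without biases, Theorems \ref{thm:shallow} and \ref{thm:deep} give
\begin{equation}\label{eq:i2}
\Delta=\frac{\pi\beta+o(1)}{2\log(N/d)}\quad(L=1),\qquad\qquad
\Delta=\frac{1+o(1)}{\sqrt{\pi\log(N/d)}}\quad(L\geqslant2).
\end{equation}
Upper bounds of these orders hold for all $N\geqslant2d$. So $d\,e^{O(1/\epsilon)}$ samples suffice for one hidden layer, and $d\,e^{O(1/\epsilon^2)}$ suffice for all depths together. At a fixed small accuracy, ReLU networks need far fewer samples than sigmoid networks. This reverses the order suggested by the degrees of their polynomial approximations.

\subsubsection*{Proof techniques: extrapolation and concealment}
For smooth activations the sample sees the network only through its Taylor expansion at the origin. The term of degree $j$ has size $d^{-j/2}$ on the sample, although it can be of order one elsewhere on the ball. We construct a quadrature rule which cancels all polynomials of degree $\lfloor\alpha\rfloor$ and has uniformly small weights. It recovers the Taylor terms up to about twice that degree, in all directions at once. The construction adapts the golfing scheme of Gross \cite{Gro11}, with a clipping step to handle neurons that point at individual sample points. What remains is a one-dimensional extrapolation problem.

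For the lower bounds we take a network that is large at one point and very small on the sample. We then cancel its sample values exactly with a second network of negligible norm. The second step rests on memorization with small total weight, in the spirit of \cite{BELM20}.

For one layer of ReLUs, the sample determines every even moment of the weights to accuracy about $\sqrt{d/N}$. A conformal change of variable turns this into Bernstein's problem of approximating $|t|$. Moment matching and Bernstein's constant play a similar role in estimating the $\ell_1$ norm of a normal mean \cite{LNS99,CL11}. For deeper ReLU networks we use homogeneity and average the labels over a cap.

\subsubsection*{Prior literature on uniform recovery}
Berner, Grohs and Voigtlaender \cite{BGV23} prove exponential lower bounds for uniform recovery of ReLU networks with biases. Positive results are known for Gaussian random fields \cite{DM23} and for balls in kernel spaces with rapidly decaying spectra \cite{CLW23}. Neither setting covers all normalized networks. Recovery of smooth functions through their Taylor expansion, using sample points chosen by the algorithm, appears in \cite{Vyb14}. Transfer of error bounds between distributions is proved for low-degree polynomials in \cite{KZZ24}. The sequel \cite{GKZ22} to \cite{EGKZ20} concerns average error.

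A staircase with steps at $N=d^\ell$ is known for the mean square error of kernel methods \cite{GMMM21}, where the degree learned is $\ell$. In the language of optimal recovery, $\Delta$ is a diameter of information, and Proposition \ref{prop:E}(a) below is Smolyak's lemma; see \cite{NW08}. Proposition \ref{prop:remez} is a stability estimate for the cosine transform. The classical estimates of this kind \cite{BL88} deteriorate with the dimension. We are not aware of earlier versions of \eqref{eq:i1} or \eqref{eq:i2}.

\subsubsection*{Notation}
For a function on $\R^d$, $\|h\|_\infty$ is its supremum norm on the Euclidean unit ball, and $\|h\|_{L^2}^2=\E h(Z)^2$ with $Z\sim\mathcal N(0,I_d)$. We write $G$ for a standard normal variable, $e_1$ for the first basis vector, $t^+=\max\{t,0\}$, and $\clip_\theta(t)$ for the point of $[-\theta,\theta]$ nearest to $t$. The abbreviation whp means with probability tending to one as $d\to\infty$. A bound $d^{c+o(1)}$ that holds whp means that $d^{c+\delta}$ is a bound whp for each fixed $\delta>0$. Constants $C,c>0$ may depend on the fixed parameters, but never on $d$, $N$ or the widths.

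\subsubsection*{Paper organization}
Section \ref{sec:model} sets up the model and Section \ref{sec:main} states the results. Section \ref{sec:quad} constructs the quadrature rule. Section \ref{sec:proofs} contains the remaining proofs.

\section{Model and Preliminaries}\label{sec:model}
\paragraph{Model.} Fix an activation $\sigma$ and a number $b\geqslant0$. Let $\F=\F_{L,d}$ be the set of functions
\[
f(x)=a^T\sigma\big(W_L\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L\big),\qquad x\in\R^d,
\]
with layers of arbitrary finite widths. The rows of $W_1$ have Euclidean norm at most one. The vector $a$ and the rows of $W_2,\dots,W_L$ have $\ell_1$ norm at most one. All biases lie in $[-b,b]$. Other constant bounds on the rows can be absorbed into $\sigma$. For $b=0$ this is the Euclidean counterpart of the model of \cite{EGKZ20}, where inputs lie in a cube and the first layer is also normalized in $\ell_1$.

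The class $\F$ is convex and symmetric, since networks can be placed side by side. We write $\|h\|_\F=\inf\{\lambda>0:h\in\lambda\F\}$. For Lipschitz $\sigma$, its members are uniformly bounded and uniformly Lipschitz on the unit ball. If $\|w\|_2\leqslant1$, then $t\mapsto f(tw)$ belongs to $\F_{L,1}$ for every $f\in\F_{L,d}$, and $x\mapsto g(\ip wx)$ belongs to $\F_{L,d}$ for every $g\in\F_{L,1}$.

\paragraph{Uniform error.} Throughout, $Z_1,\dots,Z_N$ are independent $\mathcal N(0,I_d)$ vectors and $X_i=Z_i/\sqrt d$. Define
\begin{align}
\Delta&=\sup\big\{\|f-\widehat f\|_\infty:\ f,\widehat f\in\F,\ f(X_i)=\widehat f(X_i)\text{ for all }i\big\}\notag\\
&=2\sup\big\{\|h\|_\infty:\ h\in\F,\ h(X_i)=0\text{ for all }i\big\}.\label{eq:Delta}
\end{align}
The two expressions agree because $(f-\widehat f)/2\in\F$, and because $h$ and $-h$ form an admissible pair. In particular, students at distance arbitrarily close to $\Delta/2$ exist even for the zero teacher. If $h_0\in\F$, and $h_1$ agrees with $h_0$ on the sample and has $\|h_1\|_\F<\theta$, then $(h_0-h_1)/(1+\theta)\in\F$. Hence
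\begin{equation}\label{eq:patch}
\Delta/2\geqslant\frac{|h_0(e_1)|-C\theta}{1+\theta}.
\end{equation}

\paragraph{Activations and orders of approximation.} Let $E_k(\sigma)$ be the error of best uniform approximation of $\sigma$ on $[-1,1]$ by polynomials of degree at most $k$. The order of approximation of \cite{EGKZ20} is $\varphi_\sigma(\epsilon)=\min\{k\geqslant1:E_k(\sigma)\leqslant\epsilon\}$.

\begin{definition}
An activation is \textbf{smooth} if it is $C^\infty$ on $\R$ and each derivative of positive order is bounded. A degree $j$ is \textbf{active} if $g^{(j)}(0)\neq0$ for some $g\in\F_{L,1}$. The \textbf{extrapolation constants} are
\[
\cE_k=\sup\{g(1):\ g\in\F_{L,1},\ g(0)=g'(0)=\dots=g^{(k)}(0)=0\}.
\]
\end{definition}
These notions involve only networks with one input, so they do not depend on $d$.

\begin{proposition}\label{prop:E}
Let $\sigma$ be smooth.
\begin{itemize}
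\item[(a)] $\cE_k=\min_{\omega\in\R^{k+1}}\sup_{g\in\F_{L,1}}\big|g(1)-\sum_{j=0}^k\omega_j\,g^{(j)}(0)/j!\big|$.
\item[(b)] Let $L=1$ and $b=0$. If no Taylor coefficient of $\sigma$ at $0$ vanishes, or if $\sigma$ is the sigmoid, $\tanh$ or softplus, then $\cE_k=E_k(\sigma)$ for all $k\geqslant1$.
\item[(c)] If $\sigma$ is real analytic, then $\cE_k\leqslant Ce^{-ck}$. For the sigmoid, $\cE_k\leqslant2^{-k-1}$ for all $L$ and $b$.
\end{itemize}
\end{proposition}
The proof is in Section \ref{sec:pfE}. The exact asymptotics refer to the following regime.

\begin{assumption}\label{as}
The parameters $\sigma$, $L$, $b$ and $\alpha>1$ are fixed, $d\to\infty$, and $N=d^{\alpha+o(1)}$. We put $\ell=\lfloor\alpha\rfloor$.
\end{assumption}

\section{Main Results}\label{sec:main}
\subsection{Networks with Smooth Activations}
\begin{theorem}\label{thm:smooth}
Let $\sigma$ be smooth, and let Assumption \ref{as} hold with $2\alpha\notin\mathbb Z$. Put
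\[
k=\begin{cases}2\ell+1&\text{if $\alpha>\ell+\frac12$ and the degree $\ell+1$ is not active},\\2\ell&\text{otherwise.}\end{cases}
\]
Then $\Delta\to2\cE_k$ in probability. More precisely, the following hold whp.
\begin{itemize}
\item[(a)] There are weights $c_i(x)$, with $|c_i(x)|\leqslant Cd^{k/2}/N$, such that
\[
\sup_{f\in\F}\ \sup_{\|x\|_2\leqslant1}\Big|f(x)-\sum_{i=1}^Nc_i(x)f(X_i)\Big|\leqslant\cE_k+o(1).
\]
They are computed from $x,X_1,\dots,X_N$ in $N^{O(1)}$ arithmetic operations.
\item[(b)] Some $h\in\F$ vanishes on the sample and has $\|h\|_\infty\geqslant\cE_k-o(1)$.
\end{itemize}
\end{theorem}
The bound on the weights shows that exact interpolation is not needed. Every student with mean absolute training error $o(d^{-k/2})$ is within $2\cE_k+o(1)$ of the teacher on the whole ball. The theorem is proved in Section \ref{sec:pfsmooth}.

Since $2\alpha-2<k<2\alpha$, and $\Delta$ decreases when samples are added, Proposition \ref{prop:E} gives the following.

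\begin{corollary}\label{cor}
Let Assumption \ref{as} hold and fix $\epsilon>0$.
\begin{itemize}
\item[(a)] In the setting of Proposition \ref{prop:E}(b), let $M=\varphi_\sigma(\epsilon)$. If $\alpha>(M+1)/2$, then $\Delta\leqslant2\epsilon+o(1)$ whp. If $\alpha<M/2$, then $\Delta\geqslant2\epsilon+c$ whp.
\item[(b)] For sigmoid networks of any fixed depth, $\Delta\leqslant\epsilon$ whp if $\alpha>\frac12\log_2(1/\epsilon)+1$.
\end{itemize}
\end{corollary}
Polynomial regression of degree $M$ has order $d^M$ coefficients. Part (a) places the threshold at the square root of this number, up to a factor $d^{1/2+o(1)}$.

The student in Theorem \ref{thm:smooth}(b) depends on the sample. One might hope that a well-designed learner does much better against a teacher fixed in advance. The next result limits the possible gain, even for prediction at one known point.

\begin{theorem}\label{thm:all}
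Let $\sigma$ be smooth, let Assumption \ref{as} hold, and let $s>\alpha$ be an active degree. Fix $\kappa>0$. For all large $d$ and every possibly randomized estimator $\widehat y$ based on $(X_i,f(X_i))_{i\leqslant N}$, there is a deterministic $f\in\F$ with
\[
\mathbb P\big(|\widehat y-f(e_1)|\geqslant\cE_{2s+\ell}-\kappa\big)\geqslant\tfrac12-\kappa.
\]
\end{theorem}
In the setting of Corollary \ref{cor}(a) one can take $s\leqslant\ell+2$. So every learner with uniform error $\epsilon$ needs $\alpha\geqslant(M-4)/3$. For the sigmoid, $M$ is of order $\log(1/\epsilon)$. We do not determine the best exponent for a fixed teacher, which lies between about $M/3$ and $M/2$. The proof is in Section \ref{sec:pfall}.

\subsection{ReLU Networks}
In this subsection $\sigma(t)=t^+$ and $b=0$. By the usual rescaling of neurons \cite{NTS15}, $\F$ contains every bias-free network with $\|a\|_2\prod_p\|W_p\|_{\rm Frob}\leqslant1$. Bernstein's constant is
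\begin{equation}\label{eq:beta}
\beta=\lim_{n\to\infty}nE_n(|\cdot|)=0.2801\ldots;
\end{equation}
see \cite{Ber14} for the existence of the limit and \cite{VC85} for its value.

\subsubsection*{One hidden layer}
\begin{theorem}\label{thm:shallow}
Let $L=1$.
\begin{itemize}
\item[(a)] For all $N\geqslant2d$, with probability at least $1-e^{-d}$, we have $\Delta\leqslant C/\log(N/d)$ for an absolute constant $C$.
\item[(b)] Under Assumption \ref{as}, $\Delta\cdot\log(N/d)\to\pi\beta/2$ in probability.
\end{itemize}
\end{theorem}

\subsubsection*{Arbitrary depth}
\begin{theorem}\label{thm:deep}
\begin{itemize}
\item[(a)] For every $\kappa>0$ there is $C_\kappa$ such that the following holds for all $N\geqslant C_\kappa d$, with probability at least $1-e^{-d}$. Any $f,\widehat f\in\bigcup_L\F_{L,d}$ that agree on the sample satisfy
\[
\|f-\widehat f\|_\infty\leqslant\frac{1+\kappa}{\sqrt{\pi\log(N/d)}}.
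\]
\item[(b)] Under Assumption \ref{as} with $L\geqslant2$, $\Delta\cdot\sqrt{\pi\log(N/d)}\to1$ in probability.
\end{itemize}
\end{theorem}
A second hidden layer thus changes the rate, while further layers do not even change the leading constant. The example in the introduction shows that both theorems fail when biases are allowed. The proofs are in Sections \ref{sec:pfshallow} and \ref{sec:pfdeep}.

\section{A Quadrature Rule for Wide Networks}\label{sec:quad}
In this section $\sigma$ is smooth and Assumption \ref{as} holds with $\alpha\notin\mathbb Z$. Given a test function $g:\R^d\to[-1,1]$, we estimate $\E[g(Z)f(Z/\sqrt d)]$ from the labels, for all $f\in\F$ at once.

\subsection{Main Result}
Let $V$ be the space of polynomials of degree at most $\ell$ on $\R^d$, with the $L^2$ inner product. Its dimension is $D\leqslant(d+1)^\ell$. Put
\[
\gamma=(\alpha-\ell)/5,\qquad J=\lceil\alpha/\gamma\rceil+1,\qquad n=\lfloor N/J\rfloor,\qquad\theta_m=d^{-(m-1)\gamma}.
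\]
Form $J$ disjoint batches of $n$ sample points. Let $\E_m$ denote the average over the points $Z_i$ of batch $m$.

\paragraph{The rule.} Start with $g_1=g$. For $m=1,\dots,J$:
\begin{enumerate}
\item Give each point $Z_i$ of batch $m$ the weight $c_i(g)=g_m(Z_i)/n$.
\item Let $v_m\in V$ represent the error made so far on polynomials:
\[
\E[v_mp]=\sum_{r\leqslant m}\E_r[g_rp]-\E[gp]\qquad\text{for all }p\in V.
\]
\item Put $g_{m+1}=-\clip_{\theta_{m+1}}(v_m)$.
\end{enumerate}
Unused points get weight zero. Note that $|c_i(g)|\leqslant1/n$ always.

\begin{theorem}\label{thm:quad}
Let $s=\ell+1$ if this degree is active, and $s=\ell+2$ otherwise. Let $\G$ be a deterministic family of measurable functions $\R^d\to[-1,1]$ with $\log|\G|\leqslant Cd\log d$. Then whp, for all $g\in\G$ and $f\in\F$,
\[
\Big|\sum_ic_i(g)f(X_i)-\E\big[g(Z)f(Z/\sqrt d)\big]\Big|\leqslant d^{o(1)}\Big(d^{-s/2}\sqrt{\frac dN}+\frac1N\Big).
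\]
\end{theorem}

\subsection{Auxiliary Results: Taylor Expansion and Large Projections}
We use the polarization identity
\begin{equation}\label{eq:polar}
u_1\cdots u_j=\frac1{2^jj!}\sum_{\xi\in\{\pm1\}^j}\xi_1\cdots\xi_j\,\ip\xi u^j.
\end{equation}

\begin{lemma}\label{lem:taylor}
Fix $K\geqslant0$. Let $P_j$ be the homogeneous term of degree $j$ in the Taylor expansion of $f\in\F$ at $0$. There are signed measures $\mu_j$ and a positive measure $\nu$ on the unit sphere, all of total variation at most $C$, such that for all $x\in\R^d$,
\[
P_j(x)=\int\ip wx^j\,d\mu_j(w)\quad(j\leqslant K),\qquad\Big|f(x)-\sum_{j\leqslant K}P_j(x)\Big|\leqslant\int|\ip wx|^{K+1}d\nu(w).
\]
\end{lemma}
\begin{proof}
Write $f(x)=F(W_1x)$. For $j\geqslant1$ let $[F]_j=\sum_{i_1,\dots,i_j}\sup|\partial_{i_1}\cdots\partial_{i_j}F|$. For a neuron of the first layer this seminorm is at most $\sup|\sigma^{(j)}|$. A common bound on $[\cdot]_j$ is preserved by adding constants and by linear combinations with coefficients of $\ell_1$ norm at most one. Fa\`a di Bruno's formula gives
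\[
[\sigma\circ F]_j\leqslant\sum_{\Pi}\sup|\sigma^{(|\Pi|)}|\prod_{B\in\Pi}[F]_{|B|},
\]
where $\Pi$ runs over the partitions of $\{1,\dots,j\}$. By induction on the layers, $[F]_j\leqslant C$ regardless of the widths. Also $|f(0)|\leqslant C$.

So $P_j$ is a combination, with coefficients of $\ell_1$ norm at most $C$, of products of $j$ forms $\ip wx$ with $\|w\|_2\leqslant1$. Now \eqref{eq:polar} gives $\mu_j$. By Taylor's theorem, the remainder is bounded by a similar combination of absolute values of products of $K+1$ such forms. The inequality of arithmetic and geometric means gives $\nu$.
\end{proof}

We also use that an $m\times d$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt m+t$, and for $m\leqslant d$ smallest singular value at least $\sqrt d-\sqrt m-t$, with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{Ver12}.

\begin{lemma}\label{lem:large}
Let $T=\log d$. Whp, for all unit vectors $w$ and all $j\geqslant2$,
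\[
\sum_{i=1}^N|\ip w{Z_i}|^j\,\mathbf 1\{|\ip w{Z_i}|>T\}\leqslant(6d)^{j/2}.
\]
\end{lemma}
\begin{proof}
Take $t^2=6|I|\log N$ and a union bound over all nonempty $I\subseteq\{1,\dots,N\}$. Whp, $\sum_{i\in I}\ip w{Z_i}^2\leqslant3d+21|I|\log N$ for all $I$ and $w$. Let $I$ be the set of indices with $|\ip w{Z_i}|>T$, and call this sum $\Sigma$. Then $|I|\leqslant\Sigma/T^2$, so $\Sigma\leqslant3d+\Sigma/2$ for large $d$. This is the case $j=2$. The other cases follow since the $\ell_j$ norm is at most the $\ell_2$ norm.
\end{proof}

Three more standard facts are needed. First, a polynomial of fixed degree satisfies $\|p\|_{L^q}\leqslant C_q\|p\|_{L^2}$ for each $q<\infty$, by Gaussian hypercontractivity \cite[Chapter 5]{Jan97}. Second, symmetrization and the sub-Gaussian maximal inequality give, for a finite family $\mathcal U\subset L^2$,
\begin{equation}\label{eq:massart}
\E\max_{u\in\mathcal U}|(\E_m-\E)u|\leqslant2\sqrt{\frac{2\log(2|\mathcal U|)}n}\ \E\max_{u\in\mathcal U}(\E_mu^2)^{1/2}.
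\end{equation}
Third, an $n\times D$ matrix $A$ with independent isotropic rows $A_i$, where $D\geqslant2$, satisfies
\begin{equation}\label{eq:rows}
\E\|A\|\leqslant\sqrt n+C\big(\log D\cdot\E\max_i\|A_i\|_2^2\big)^{1/2}
\end{equation}
by \cite[Theorem 5.45]{Ver12}.

\subsection{Proof of Theorem \ref{thm:quad}}
For a function $F$ on $\R^d$ put $\Lambda(F)=\sum_{m\leqslant J}\E_m[g_mF]-\E[gF]$. We must bound $\Lambda(F)$ for $F(z)=f(z/\sqrt d)$. Given the earlier batches, the functions $g_m$ form a fixed family of size at most $|\G|$, bounded by $\theta_m$. So \eqref{eq:massart} applies conditionally to batch $m$. All estimates below hold whp, simultaneously for $g\in\G$ and $m\leqslant J$.

\paragraph{Polynomials of degree at most $\ell$.} Let $A_i$ list the values at $Z_i$ of an orthonormal basis of $V$. Hypercontractivity gives $\E\max_i\|A_i\|_2^2\leqslant Dd^{o(1)}$. By \eqref{eq:rows}, the supremum of $(\E_mp^2)^{1/2}$ over the unit sphere of $V$ has expectation at most $2$ for large $d$. Apply \eqref{eq:massart} to the products $g_mp$, with $p$ in a $\frac12$-net of that sphere of size at most $5^D$. By Markov's inequality,
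\begin{equation}\label{eq:step}
\sup_{p\in V,\ \|p\|_{L^2}\leqslant1}|(\E_m-\E)[g_mp]|\leqslant\theta_m\,d^{(\ell-\alpha)/2+o(1)}\leqslant\theta_md^{-2\gamma}.
\end{equation}
We claim that
\begin{equation}\label{eq:ind}
\|v_m\|_{L^2}\leqslant2\theta_md^{-2\gamma},\qquad\|v_m+g_{m+1}\|_{L^2}\leqslant\theta_{m+1}d^{-\alpha-1}.
\end{equation}
The first bound for $m=1$ follows from \eqref{eq:step}. For any $m$, the first bound reads $\|v_m\|_{L^2}\leqslant2\theta_{m+1}d^{-\gamma}$. Pointwise, $|v_m+g_{m+1}|\leqslant|v_m|^q/\theta_{m+1}^{q-1}$ for every $q\geqslant1$. Hypercontractivity with a large fixed $q$ then gives the second bound. Finally,
\[
\E[v_{m+1}p]=\E[(v_m+g_{m+1})p]+(\E_{m+1}-\E)[g_{m+1}p],
\]
so the second bound and \eqref{eq:step} give the first bound for $m+1$. This proves \eqref{eq:ind}. By the choice of $J$,
\begin{equation}\label{eq:low}
|\Lambda(p)|=|\E[v_Jp]|\leqslant\|p\|_{L^2}/N\qquad(p\in V).
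\end{equation}

\paragraph{Ridge polynomials of higher degree.} Fix $j>\ell$. Let $\rho_j(t)$ be $t^j$ minus the terms of degree at most $\ell$ in its Hermite expansion. For a unit vector $w$, the function $r(z)=\rho_j(\ip wz)$ is orthogonal to $V$. For $m\geqslant2$ we therefore have $\E[g_mr]=\E[(v_{m-1}+g_m)r]=O(1/N)$, by \eqref{eq:ind}. Hence
\[
\Lambda(r)=\sum_m(\E_m-\E)[g_mr]+O(1/N).
\]
Let $\widetilde r(z)=\rho_j(\clip_T\ip wz)$. Then $|r-\widetilde r|\leqslant C|\ip wz|^j\mathbf 1\{|\ip wz|>T\}$. By Lemma \ref{lem:large} and the Gaussian tail bound, replacing $r$ by $\widetilde r$ changes the sum by $O(d^{j/2}/N)$.

The functions $\widetilde r$ are bounded by $CT^j$. Apply \eqref{eq:massart} with $w$ in a $d^{-\alpha-1}$-net of the sphere, whose log-cardinality is $O(d\log d)$. Passing from the net to all $w$ costs $O(1/N)$, because $\widetilde r(z)$ is $CT^j\|z\|_2$-Lipschitz in $w$ and whp $\max_i\|Z_i\|_2\leqslant2\sqrt d$. We obtain, for all unit $w$,
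\begin{equation}\label{eq:mid}
|\Lambda(\rho_j(\ip w\cdot))|\leqslant d^{o(1)}\sqrt{d/N}+Cd^{j/2}/N.
\end{equation}

\paragraph{Conclusion.} Apply Lemma \ref{lem:taylor} with $K=2\ell+1$. If $\ell+1$ is not active, then $P_{\ell+1}=0$, as one sees by restricting $f$ to lines. Thus
\[
f(z/\sqrt d)=p(z)+\sum_{j=s}^{K}d^{-j/2}\int\rho_j(\ip wz)\,d\mu_j(w)+R(z),
\]
where $p\in V$, $\|p\|_{L^2}\leqslant C$, and $|R(z)|\leqslant d^{-\ell-1}\int\ip wz^{2\ell+2}d\nu(w)$. The first two terms are controlled by \eqref{eq:low} and \eqref{eq:mid}. For the last one, Lemma \ref{lem:large} and $\ell+1>\alpha$ give
\[
|\Lambda(R)|\leqslant\E|R|+\sum_m\E_m|R|\leqslant Cd^{-\ell-1}T^{2\ell+2}+C/N=O(1/N).
\]
This completes the proof.\qed

\section{Proofs}\label{sec:proofs}
\subsection*{Auxiliary Results}
The first result is \cite[Theorem 5.62]{Ver12}, rescaled to unit vectors.
\begin{theorem}\label{thm:cols}
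Let $U_1,\dots,U_N$ be independent unit vectors in $\R^D$, $D\geqslant N\geqslant2$, with $\E U_iU_i^T=I/D$. Their Gram matrix $\Gamma$ satisfies
\[
\E\|\Gamma-I\|\leqslant C\Big(\log N\cdot\E\max_i\sum_{j\neq i}\ip{U_i}{U_j}^2\Big)^{1/2}.
\]
\end{theorem}
The second is the case of squared loss and zero training error in \cite[Theorem 1]{SST10}.
\begin{theorem}\label{thm:sst}
Let $\mathcal H$ be a class of functions bounded by $B$, whose Rademacher complexity on every $N$ points is at most $\mathfrak R$. With probability at least $1-\delta$, every $h\in\mathcal H$ that vanishes on $N$ i.i.d.\ points satisfies $\E h^2\leqslant C(\mathfrak R^2\log^3N+B^2\log(1/\delta)/N)$.
\end{theorem}

We use the following classical facts from approximation theory \cite{DL93}.
\begin{itemize}
\item[(A1)] For continuous $F$, there is a finitely supported signed measure $\nu$ on $[-1,1]$, of total variation one, that annihilates polynomials of degree at most $n$ and has $\int F\,d\nu=E_n(F)$.
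\item[(A2)] If $F\in C^2$, then $E_n(F)\leqslant C\sup|F''|/n^2$.
\item[(A3)] If $F$ is holomorphic and bounded by $B$ inside the ellipse with foci $\pm1$ and semiminor axis $\sinh y$, then $E_n(F)\leqslant2Be^{-ny}/(e^y-1)$.
\item[(A4)] A polynomial of degree at most $n$ satisfies $|P(\cos\vartheta)|\leqslant e^{n|\im\vartheta|}\max_{[-1,1]}|P|$ for $\vartheta\in\mathbb C$. Here $|\im\vartheta|\leqslant|\im z|/\sqrt{1-(\re z)^2}$ if $z=\cos\vartheta$ and $|\re z|<1$.
\end{itemize}

The next lemma produces products from one smooth function at small cost.
\begin{lemma}\label{lem:synth}
Let $g$ be $C^\infty$ with $g^{(s)}(0)\neq0$, and fix $\delta,A>0$. For large $d$ there are finitely many $a_r\in\R$ and $\xi_r\in\R^s$, with $\sum_r|a_r|\leqslant d^\delta$ and $\|\xi_r\|_1\leqslant1$, such that
\[
\Big|u_1\cdots u_s-\sum_ra_r\,g(\ip{\xi_r}u)\Big|\leqslant d^{-A}\qquad\text{whenever }\max_j|u_j|\leqslant d^{\delta/(4s)}.
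\]
\end{lemma}
\begin{proof}
Fix $K>s$ and distinct $t_1,\dots,t_K\in(0,1]$. By inverting a Vandermonde matrix we find a linear combination $\psi(t)$ of the functions $g(t_it)$ with $\psi(t)=t^s+O(|t|^K)$ on $[-1,1]$. Let $\eta=d^{-\delta/(2s)}$. For $|t|\leqslant d^{\delta/(4s)}$,
\[
|t^s-\eta^{-s}\psi(\eta t)|\leqslant Cd^{\delta/2-K\delta/(4s)}.
\]
Take $K$ large, and substitute $t=\ip\xi u/s$ in each term of \eqref{eq:polar}. The coefficients have $\ell_1$ norm $O(d^{\delta/2})$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:E}}\label{sec:pfE}
(a) Every $\omega$ gives an upper bound for $\cE_k$. For the converse, consider the vectors $(g(1),g(0),\dots,g^{(k)}(0))$ with $g\in\F_{L,1}$. They form a bounded convex symmetric set, whose gauge is a norm on its span. On the subspace where the last $k+1$ coordinates vanish, the first coordinate is a functional of norm $\cE_k$. Extend it with the same norm by the Hahn--Banach theorem. The extension differs from the first coordinate by a linear combination of the other coordinates. This yields $\omega$.

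(b) Here $\F_{1,1}$ is the symmetric convex hull of the functions $x\mapsto\sigma(tx)$, $|t|\leqslant1$. By (a), $\cE_k$ is the distance on $[-1,1]$ from $\sigma$ to the span of those $t^j$, $j\leqslant k$, for which $\sigma^{(j)}(0)\neq0$. This settles the first case. The function $\tanh$ and the sigmoid minus $1/2$ are odd, and softplus minus $t/2$ is even. All their Taylor coefficients of the corresponding parity are nonzero. Best approximations inherit parity, which settles the remaining cases.

(c) On $[0,1]$ all preactivations of networks in $\F_{L,1}$ lie in a fixed compact interval, and $\sigma$ is holomorphic and Lipschitz near that interval. By induction on the layers, all $g\in\F_{L,1}$ extend holomorphically, with a common bound $B$, to a common convex neighborhood of $[0,1]$. Let $\chi$ map this neighborhood conformally onto the unit disc, with $\chi(0)=0$. If $g(0)=\dots=g^{(k)}(0)=0$, the Schwarz lemma gives $|g(1)|\leqslant B|\chi(1)|^{k+1}$.

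The sigmoid has modulus at most one on the strip $|\im z|<\pi/2$, since $\re e^{-z}>0$ there. For inputs in this strip, all preactivations therefore stay in the strip. We may take $B=1$ and $\chi(z)=\tanh(z/2)$, and $\tanh(1/2)<1/2$.\qed

\subsection{Proof of Theorem \ref{thm:smooth}}\label{sec:pfsmooth}
By \eqref{eq:Delta}, parts (a) and (b) imply the convergence of $\Delta$.

\subsubsection*{Proof of Part (a)}
For $j\leqslant k$ choose a bounded function $q_j$ with $\E[q_j(G)G^i]=\mathbf 1\{i=j\}$ for $0\leqslant i\leqslant j$. A suitable polynomial times the indicator of $[-1,1]$ will do, because the Gram matrix of the monomials on that interval is invertible.

Let $u$ be a unit vector. Given the component of $Z$ orthogonal to $u$, $P_i(Z)$ is a polynomial of degree at most $i$ in $\ip uZ$, whose coefficient in degree $i$ is $P_i(u)$. Lemma \ref{lem:taylor} with $K=j$ therefore gives, uniformly in $f$ and $u$,
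\begin{equation}\label{eq:jet}
d^{j/2}\,\E\big[q_j(\ip uZ)f(Z/\sqrt d)\big]=P_j(u)+O(d^{-1/2}).
\end{equation}
Let $\omega$ attain the minimum in Proposition \ref{prop:E}(a). For $x=tu$ with $t\in[0,1]$ put
\[
g_x(z)=\sum_{j\leqslant k}\omega_j\,t^jd^{j/2}q_j(\ip uz).
\]
The restriction $y\mapsto f(yx)$ lies in $\F_{L,1}$ and has Taylor coefficients $P_j(x)$. So \eqref{eq:jet} implies
\[
\big|f(x)-\E[g_x(Z)f(Z/\sqrt d)]\big|\leqslant\cE_k+O(d^{-1/2}).
\]

Round the coordinates of $x$ toward zero to multiples of $d^{-2}$. This changes $f(x)$ by $o(1)$ and leaves $e^{O(d\log d)}$ possible points. We have $|g_x|\leqslant C_0d^{k/2}$ for a constant $C_0$. Apply Theorem \ref{thm:quad} to the functions $g_x/(C_0d^{k/2})$ at the rounded points, and multiply the weights by $C_0d^{k/2}$. The additional error is at most
\[
d^{(k-s+1-\alpha)/2+o(1)}+d^{k/2-\alpha+o(1)}.
\]
In both cases of the definition of $k$ we have $k-s+1\leqslant\ell<\alpha$ and $k<2\alpha$. So this error tends to zero.

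The only population quantity that the rule uses is the projection of $g_x$ on $V$. It is a polynomial in $\ip uz$, given by the first $\ell+1$ Hermite coefficients of the fixed functions $q_j$. The remaining steps are sums over the sample in a space of dimension $D\leqslant N$. This gives the operation count.\qed

\subsubsection*{Proof of Part (b)}
We first bound the cost of memorizing arbitrary labels. Fix an integer $s>\alpha$ and take $s$ disjoint blocks of $d_0=\lfloor d/s\rfloor$ coordinates. Write $x^{(r)}$ for block $r$ of $x$, and put $\Phi(x)=x^{(1)}\otimes\dots\otimes x^{(s)}$.

\begin{lemma}\label{lem:mem}
Whp the Gram matrix of $\Phi(X_1),\dots,\Phi(X_N)$ has smallest eigenvalue at least $c$. If $s$ is active and $\delta>0$ is fixed, then whp for every $y\in\R^N$ there is $h_1$ with $h_1(X_i)=y_i$ for all $i$ and
\[
\|h_1\|_\F\leqslant Cd^{(s-1)/2+\delta}\|y\|_2.
\]
\end{lemma}
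\begin{proof}
The vector $U_i=\Phi(X_i)/\|\Phi(X_i)\|_2$ is a tensor product of $s$ independent uniform unit vectors. Hence $\E U_iU_i^T=I/d_0^s$ and $\E\max_{i\neq j}\ip{U_i}{U_j}^2\leqslant(C\log d/d)^s$. By Theorem \ref{thm:cols}, the Gram matrix of the $U_i$ is $I+o(1)$ whp. Also $\|\Phi(X_i)\|_2=s^{-s/2}+o(1)$ and $\|X_i\|_2\leqslant2$ for all $i$, whp. This proves the first claim.

Consequently, for each $y$ there is a tensor $\mathcal T$ with $\ip{\mathcal T}{\Phi(X_i)}=y_i$ and $\|\mathcal T\|_2\leqslant C\|y\|_2$. Group its entries by their first $s-1$ indices. This writes $\ip{\mathcal T}{\Phi(x)}$ as a combination of $d_0^{s-1}$ products of $s$ linear forms of unit norm. By Cauchy--Schwarz, the coefficients have $\ell_1$ norm at most $d^{(s-1)/2}\|\mathcal T\|_2$.

Replace each product using Lemma \ref{lem:synth}, with a $g\in\F_{L,1}$ for which $g^{(s)}(0)\neq0$ and with $A=s+\alpha$. We obtain a function of $\F$-norm less than $\lambda\|y\|_2$, where $\lambda=Cd^{(s-1)/2+\delta}$, whose vector of sample values is within $\|y\|_2/2$ of $y$. Let $\mathcal K\subset\R^N$ be the convex set of sample values of $\lambda\F$. We have shown that its support function is at least $1/2$ at every unit vector. A convex set contains the interior of its closure, so $\mathcal K$ contains the open ball of radius $1/2$.
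\end{proof}

We may assume $\cE_k>0$. Fix $0<\kappa<\cE_k$ and choose $g\in\F_{L,1}$ with $g(1)>\cE_k-\kappa$ and $|g(t)|\leqslant C|t|^{k+1}$. Let $h_0(x)=g(\ip{e_1}x)$ and $y_i=h_0(X_i)$. Whp
\begin{equation}\label{eq:y}
\max_i|y_i|\leqslant d^{-(k+1)/2+o(1)}.
\end{equation}
By \eqref{eq:patch}, it suffices to interpolate $y$ by a function of $\F$-norm $o(1)$.

\emph{Case 1: $k+1>2\alpha$.} Let $\psi_j(x)=g(\ip{X_j}x/\|X_j\|_2)$, which lies in $\F$. Whp the matrix $(\psi_j(X_i))$ has diagonal entries $g(1)+o(1)$ and off-diagonal entries at most $d^{-(k+1)/2+o(1)}=o(1/N)$ in absolute value. Its inverse is therefore bounded on $\ell_\infty$. So $y$ is interpolated by $\sum_ja_j\psi_j$ with $\sum_j|a_j|\leqslant CN\max_i|y_i|=o(1)$.

\emph{Case 2: $k+1<2\alpha$.} Then $k=2\ell$ and the degree $s=\ell+1$ is active. By Lemma \ref{lem:mem} and \eqref{eq:y}, there is an interpolant of $\F$-norm at most
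\[
d^{\ell/2+\delta}\,d^{\alpha/2-(2\ell+1)/2+o(1)}=d^{(\alpha-\ell-1)/2+\delta+o(1)}.
\]
This is $o(1)$ for small $\delta$. Since $\kappa$ was arbitrary, the proof is complete.\qed

\subsection{Proof of Theorem \ref{thm:all}}\label{sec:pfall}
Put $k=2s+\ell$; we may assume $\cE_k>\kappa$. Choose $h_0$ as in the preceding proof and shrink it slightly, so that $\|h_0\|_\F\leqslant1-c$ and $h_0(e_1)>\cE_k-\kappa/2$. Fix a small $\delta>0$.

By Lemma \ref{lem:synth}, each coordinate $\Phi_I$ of $\Phi$ is approximated within $d^{-s-\alpha}$, on $\|x\|_2\leqslant2$, by a deterministic function $\psi_I$ with $\|\psi_I\|_\F\leqslant d^\delta$. By Lemma \ref{lem:mem}, whp the matrix $\Psi=(\psi_I(X_i))_{i,I}$ satisfies $\Psi\Psi^T\succeq cI$. Consider the random teacher
\[
f=\xi h_0+\eta\sum_IG_I\psi_I,\qquad\eta=d^{-s-2\delta},
\]
where $\xi$ is a uniform sign and the $G_I$ are standard normal, all independent of each other and of the sample. The second term has expected $\F$-norm at most $d^{-\delta}$. So whp $f\in\F$ and $f(e_1)=\xi h_0(e_1)+o(1)$.

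Given $\xi$ and a sample in the above event, the labels are Gaussian with covariance $\eta^2\Psi\Psi^T\succeq c\eta^2I$. By \eqref{eq:y}, whp the two possible means are at distance at most $d^{(\alpha-k-1)/2+o(1)}$. Since $k+1>2s+\alpha$, this is $o(\eta)$ for small $\delta$. The laws of the data under $\xi=1$ and $\xi=-1$ are thus at total variation distance $o(1)$. Hence $\xi\widehat y\leqslant0$ with probability at least $\frac12-o(1)$, uniformly over estimators. On this event the error is at least $h_0(e_1)-o(1)$, outside an event of probability $o(1)$. Averaging gives a deterministic teacher.\qed

\subsection{Proof of Theorem \ref{thm:shallow}}\label{sec:pfshallow}
By homogeneity we may use the points $Z_i$ in place of $X_i$. Both bounds involve a large parameter $\tau$. Put $\lambda=\sqrt\tau$ and $n=\lceil\lambda\tau\rceil$. By \eqref{eq:beta}, the error of best approximation of $|\zeta|$ on $[-\lambda,\lambda]$ in degree $n$ is
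\begin{equation}\label{eq:scaled}
\lambda E_n(|\cdot|)=(\beta+o(1))/\tau.
\end{equation}
The factor $\pi$ in the theorem arises because $\zeta\mapsto\tanh\zeta$ maps the strip $|\im\zeta|<\pi/4$ onto the unit disc.

\subsubsection*{Upper bounds}
\begin{proposition}\label{prop:remez}
As $\tau\to\infty$, uniformly in $d$ and in $h\in\F_{1,d}$,
\[
\|h\|_\infty\leqslant\frac{\beta+o(1)}{2\tau}+e^{(\pi/4+o(1))\tau}\,\|h\|_{L^2}.
\]
\end{proposition}
\begin{proof}
Write $h(z)=\int\ip wz^+d\mu(w)$, where $\mu$ is a signed measure on the unit sphere of total variation at most one. Fix a unit vector $x$ and put $m_j=\int\ip wx^jd\mu(w)$. Let $H_j$ be the orthonormal Hermite polynomials and $r_j=\E[G^+H_j(G)]$. Then $\E[h(Z)H_j(\ip xZ)]=r_jm_j$. We have $r_0=1/\sqrt{2\pi}$ and $r_1=1/2$. For even $j\geqslant2$, integration by parts gives $r_j^2=((j-3)!!)^2/(2\pi j!)\geqslant cj^{-3}$. Therefore
\begin{equation}\label{eq:mom}
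|m_j|\leqslant C(1+j)^{3/2}\|h\|_{L^2}\qquad\text{for $j=1$ and for all even $j$}.
\end{equation}

Let $P$ be the even polynomial attaining \eqref{eq:scaled}. On the unit disc define the even holomorphic function
\[
Q_0(t)=P(\zeta)\,\frac{\tanh\zeta}\zeta,\qquad\zeta=\artanh t.
\]
Let $\rho=1-1/\tau$. For $|t|\leqslant\rho$ we have $|\im\zeta|\leqslant\pi/4$ and $|\zeta|\leqslant\frac12\log(2\tau)=o(\lambda)$. The factor $\tanh\zeta/\zeta$ is bounded on the strip. Since $|P|\leqslant2\lambda$ on $[-\lambda,\lambda]$, (A4) gives $|Q_0(t)|\leqslant e^{(\pi/4+o(1))\tau}$ for $|t|\leqslant\rho$.

For real $t\in[-\rho,\rho]$ we have $|t|=|\zeta|\cdot\tanh\zeta/\zeta$, and the last factor lies in $(0,1]$. So $Q_0(t)$ is within $(\beta+o(1))/\tau$ of $|t|$. Hence
\[
Q(t)=\frac t2+\frac{Q_0(\rho^2t)}{2\rho^2}=\sum_ja_jt^j
\]
is within $(\beta+o(1))/(2\tau)$ of $t^+$ on $[-1,1]$. Only $j=1$ and even $j$ occur, and Cauchy's estimate gives $|a_j|\leqslant e^{(\pi/4+o(1))\tau}\rho^j$. Now
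\[
|h(x)|\leqslant\frac{\beta+o(1)}{2\tau}+\sum_j|a_j||m_j|,
\]
and the claim follows from \eqref{eq:mom} and $\sum_j(1+j)^{3/2}\rho^j=O(\tau^{5/2})$.
\end{proof}

For part (a), symmetrization and contraction show that
\[
\sup_{h\in\F}\Big(\E|h(Z)|-\frac1N\sum_i|h(Z_i)|\Big)
\]
has expectation at most $C\sqrt{d/N}$. It is an $N^{-1/2}$-Lipschitz function of the sample. By Gaussian concentration, with probability at least $1-e^{-d}$, every $h\in\F$ vanishing on the sample has $\|h\|_{L^1}\leqslant C\sqrt{d/N}$. Since $\|h\|_{L^4}\leqslant C$, H\"older's inequality gives $\|h\|_{L^2}\leqslant C(d/N)^{1/6}$. Proposition \ref{prop:remez} with $\tau=\frac16\log(N/d)$ proves (a) for large $N/d$. For bounded $N/d$ it follows from $\Delta\leqslant2$.

For the upper bound in (b), apply Theorem \ref{thm:sst} to the points $\sqrt dZ_i/\|Z_i\|_2$ on the sphere of radius $\sqrt d$. There $B=\sqrt d$ and $\mathfrak R\leqslant2\sqrt{d/N}$. By homogeneity, the mean square of $h$ on this sphere equals $\|h\|_{L^2}^2$. So whp every $h\in\F$ vanishing on the sample has $\|h\|_{L^2}\leqslant d^{(1-\alpha)/2+o(1)}$. Take $\tau=\frac2\pi(\alpha-1-\kappa)\log d$ for a small $\kappa>0$. The second term in Proposition \ref{prop:remez} is then $d^{-\kappa/2+o(1)}$, and
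\[
\Delta\leqslant\frac{\pi\beta+o(1)}{2(\alpha-1-\kappa)\log d}.
\]

\subsubsection*{Lower bound}
Fix an even integer $s>4\alpha$. Among the coordinates other than the first, take disjoint blocks $z^{(0)},\dots,z^{(s)}$ of size $d_0=\lfloor(d-1)/(s+1)\rfloor$. Put
\[
\rho(z)=\|z^{(0)}\|_2/\sqrt{d_0},\qquad\rho_i=\rho(Z_i),\qquad t_i=\ip{e_1}{Z_i}.
\]
Whp, for all $i$,
\begin{equation}\label{eq:event}
t_i^2\leqslant(2\alpha+1)\log d,\qquad|\rho_i-1|\leqslant d^{-1/3}.
\end{equation}

Block $0$ serves to smooth the activation. Let $S(u)=\E(u+G)^+$. This function extends to an entire function with $S''(u)=e^{-u^2/2}/\sqrt{2\pi}$, so $S^{(s)}(0)\neq0$. Let $\Gamma$ be supported on block $0$, with law $\mathcal N(0,I_{d_0}/d_0)$. For $w$ vanishing on block $0$ and $a>0$,
\begin{equation}\label{eq:smoothing}
\E_\Gamma\ip{w+a\Gamma}z^+=a\rho(z)\,S\Big(\frac{\ip wz}{a\rho(z)}\Big),\qquad\E\|w+a\Gamma\|_2\leqslant\sqrt{\|w\|_2^2+a^2}.
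\end{equation}
At $z=e_1$ the expectation equals $\ip w{e_1}^+$. Only values at $Z_1,\dots,Z_N,e_1$ will matter. The mean of an integrable random vector lies in the convex hull of its range. Applying this to these values together with $\|w+a\Gamma\|_2$, we may regard the mixture \eqref{eq:smoothing} as a finite network of $\F$-norm at most $\sqrt{\|w\|_2^2+a^2}$.

For $v\in\R^N$ put $\|v\|_*=\max\{\|v\|_2/\sqrt d,\ \max_i|v_i|\}$.

\begin{lemma}\label{lem:mem2}
Fix $\delta>0$, and let $v\in\R^N$ be a function of $(t_i,\rho_i)_{i\leqslant N}$. Whp there is $h_1$ with $h_1(Z_i)=v_i$ for all $i$ and $\|h_1\|_\F\leqslant4d^{2\delta}\|v\|_*$.
\end{lemma}
\begin{proof}
Condition on values $(t_i,\rho_i)$ satisfying \eqref{eq:event}, and normalize so that $\|v\|_*=1$. We first find, with probability $1-d^{-\omega(1)}$, a function of $\F$-norm at most $2d^{2\delta}$ that matches each $v_i$ within $1/(2N)$.

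With that probability the following hold in blocks $1,\dots,s$. All coordinates of all $Z_i$ are at most $\log d$ in absolute value. All $\|Z_i^{(r)}\|_2^2$ lie in $[d_0/2,2d_0]$. All $|\ip{Z_i^{(r)}}{Z_j^{(r)}}|$ with $i\neq j$ are at most $\sqrt d\log d$. Define
\[
p(z)=\sum_{j=1}^Nc_j\prod_{r=1}^s\ip{Z_j^{(r)}}{z^{(r)}},\qquad c_j=\frac{v_j\,\rho_j^{s-1}}{\prod_{r=1}^s\|Z_j^{(r)}\|_2^2}.
\]
Then $|c_j|\leqslant Cd^{-s}|v_j|$, and since $s>4\alpha$,
\begin{equation}\label{eq:near}
|\rho_i^{1-s}p(Z_i)-v_i|\leqslant Nd^{-s/2+o(1)}=o(1/N).
\end{equation}

Let $I$ run over the choices of one coordinate from each of the blocks $1,\dots,s-1$, and let $z_I$ be the product of these coordinates. Then
\[
p(z)=\sum_Iz_I\ip{w_I}{z^{(s)}},\qquad w_I=\sum_jc_j\,(Z_j)_I\,Z_j^{(s)}.
\]
Multiplying the vectors $Z_j^{(s)}$ by independent signs preserves their law, the numbers $c_j$, and the event above. Apply Hoeffding's inequality to these signs, with a union bound. With probability $1-d^{-\omega(1)}$, every coordinate of every $w_I$ is at most $d^{-s+o(1)}\|v\|_2$ in absolute value. Likewise, after separating the term $j=i$,
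\[
|\ip{w_I}{Z_i^{(s)}}|\leqslant d^{-s+o(1)}\big(d|v_i|+\sqrt d\,\|v\|_2\big)\qquad\text{for all $I$ and $i$}.
\]
Thus $\|w_I\|_2$ and all $|\ip{w_I}{Z_i^{(s)}}|$ are at most $\Theta=d^{1-s+\delta}$.

Now $\rho(z)^{1-s}z_I\ip{w_I/\Theta}{z^{(s)}}$ equals $\rho(z)$ times a product of $s$ factors $\ip wz/\rho(z)$ with $\|w\|_2\leqslant1$. On the sample each factor is at most $2\log d$ in absolute value. Apply Lemma \ref{lem:synth} with $g=S$, and then \eqref{eq:smoothing} with $a=1$. This matches the function on the sample within $2d^{-A}$, by a network of $\F$-norm at most $2d^\delta$. Multiply by $\Theta$ and sum over the at most $d^{s-1}$ indices $I$. With $A=\alpha+\delta+1$ and \eqref{eq:near}, this gives the approximate interpolant.

By a union bound, the same construction succeeds whp for all $N$ standard basis vectors of $\R^N$ in place of $v$. The sample values of these $N$ networks form a matrix within $1/(2N)$ of the identity in each entry. Its inverse has norm at most $2$ on $\ell_1$. The residual left by the approximate interpolant of $v$ has $\ell_1$ norm at most $1/2$. So it can be removed exactly at an additional cost of $2d^{2\delta}$.
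\end{proof}

It remains to construct the network to be concealed. Fix $\kappa>0$ and put $\tau=\frac2\pi(\alpha-1+\kappa)\log d$. By (A1), there is a finitely supported signed measure $\nu$ on $[-\lambda,\lambda]$, of total variation one, which annihilates polynomials of degree at most $n$ and for which $\int|\zeta|\,d\nu$ equals \eqref{eq:scaled}. Let
\[
h_0(z)=\int\E_\Gamma\Big\langle e_1\tanh\zeta+\frac\Gamma{\cosh\zeta},\,z\Big\rangle^+d\nu(\zeta).
\]
Since $\tanh^2\zeta+\cosh^{-2}\zeta=1$, we may regard $h_0$ as an element of $\F$. The function $(\tanh\zeta)^+-|\zeta|/2$ is $C^2$ with bounded second derivative. By (A2), its integral against $\nu$ is $O(\lambda^2/n^2)=O(\tau^{-2})$. Hence
\begin{equation}\label{eq:peak}
h_0(e_1)=\int(\tanh\zeta)^+d\nu(\zeta)=\frac{\beta+o(1)}{2\tau}.
\end{equation}

By \eqref{eq:smoothing}, the sample values of $h_0$ are
\[
v_i=\rho_iH(t_i/\rho_i),\qquad H(u)=\int\frac{S(u\sinh\zeta)}{\cosh\zeta}\,d\nu(\zeta).
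\]
Fix $\theta\in(0,\pi/4]$. If $|\im\zeta|\leqslant\theta$, then $|\cosh\zeta|\geqslant1/\sqrt2$ and
\[
\re\sinh^2\zeta=\tfrac12\big(\cosh(2\re\zeta)\cos(2\im\zeta)-1\big)\geqslant-\sin^2\theta.
\]
Integrating $S''$ twice along a segment gives $|S(z)|\leqslant C(1+|z|^2)\max\{1,e^{-\re z^2/2}\}$. Consider the ellipse with foci $\pm\lambda$ and semiminor axis $\theta$. Inside it, for real $u$, the integrand is holomorphic and bounded by $C(1+u^2)e^{2\lambda}e^{u^2\sin^2\theta/2}$. Apply (A3) with $y=\arsinh(\theta/\lambda)$. Since $\nu$ annihilates the approximating polynomial, we get, uniformly in $u\in\R$,
\begin{equation}\label{eq:H}
|H(u)|\leqslant(1+u^2)\exp\big(\tfrac12u^2\sin^2\theta-\theta\tau+o(\tau)\big).
\end{equation}

We use \eqref{eq:H} twice. On the event \eqref{eq:event}, $(t_i/\rho_i)^2=t_i^2+o(1)$. First take $\theta=\pi/4$. Since $\E[e^{G^2/2}\mathbf 1\{|G|\leqslant t\}]\leqslant t$, Markov's inequality gives whp
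\[
\|v\|_2^2\leqslant Ne^{-\pi\tau/2}d^{o(1)}=d^{1-\kappa+o(1)}.
\]
Next take a small fixed $\theta$. Then
\[
\max_i|v_i|\leqslant\exp\big(\theta^2(\alpha+1)\log d-\theta\tau+o(\log d)\big)\leqslant d^{-c}.
\]
So $\|v\|_*\leqslant d^{-c}$ whp, for some $c>0$. Lemma \ref{lem:mem2} with $\delta=c/4$ gives an interpolant of $v$ of $\F$-norm at most $4d^{-c/2}$. By \eqref{eq:patch} and \eqref{eq:peak}, whp
\[
\Delta\geqslant\frac{\pi\beta-o(1)}{2(\alpha-1+\kappa)\log d}.
\]
Finally, $\log(N/d)=(\alpha-1+o(1))\log d$. Letting $\kappa\to0$ in the two bounds proves (b).\qed

\subsection{Proof of Theorem \ref{thm:deep}}\label{sec:pfdeep}
We again work with the points $Z_i$.

\subsubsection*{Proof of Part (a)}
We claim that every network $f$, of any depth, admits a positive measure $\nu$ of mass at most one on the unit ball such that
\begin{equation}\label{eq:incr}
f(z+y)-f(z)\leqslant\int\ip wy^+d\nu(w)\qquad\text{for all }y,z\in\R^d.
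\end{equation}
Linear forms of norm at most one have this property, and convex combinations preserve it. It passes from $f$ to $-f$ by exchanging $z$ and $z+y$ and reflecting $\nu$. It passes from $f$ to $f^+$ because $s^+-t^+\leqslant(s-t)^+$. This proves the claim. In particular $f$ is $1$-Lipschitz.

Choose $R>0$ with $N\,\mathbb P(G\geqslant R)=dR^4$. Then $R^2=(2+o(1))\log(N/d)$ as $N/d\to\infty$. Fix a unit vector $x$. Write $Z_i=t_ix+Y_i$ with $Y_i\perp x$, and let $I=\{i:t_i\geqslant R\}$. By Chernoff's bound, $|I|\geqslant dR^4/2$ except with probability $e^{-dR^4/8}$. The $Y_i$ are independent of $I$. Put
\[
B_x=\sup_{\|w\|_2\leqslant1}\frac1{|I|}\sum_{i\in I}\ip w{Y_i}^+.
\]
Given $I$, symmetrization and contraction give $\E B_x\leqslant1/\sqrt{2\pi}+2\sqrt{d/|I|}$. Also $B_x$ is an $|I|^{-1/2}$-Lipschitz function of the $Y_i$. For large $R$, Gaussian concentration shows that $I$ is nonempty and $B_x\leqslant1/\sqrt{2\pi}+2/R$, except with total probability $2e^{-dR^2/4}$. The sphere has an $R^{-2}$-net of size at most $(3R^2)^d$. So for large $R$ these properties hold at all points of the net with probability at least $1-e^{-d}$.

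Let $x$ belong to the net. For $i\in I$, homogeneity gives $f(t_ix)=t_if(x)$. Apply \eqref{eq:incr} to $f$ and to $-f$, with $z=t_ix$ and $y=Y_i$, and sum over $I$. This yields
\[
\left|f(x)-\frac{\sum_{i\in I}f(Z_i)}{\sum_{i\in I}t_i}\right|\leqslant\frac{|I|\,B_x}{\sum_{i\in I}t_i}\leqslant\frac1{\sqrt{2\pi}\,R}+\frac2{R^2}.
\]
The ratio on the left is the same for two networks that agree on the sample. By the Lipschitz bound and homogeneity, their uniform distance is at most
\[
\frac2{\sqrt{2\pi}\,R}+\frac6{R^2}=\frac{1+o(1)}{\sqrt{\pi\log(N/d)}}.
\]
This proves (a).\qed

\subsubsection*{Proof of Part (b)}
Only the lower bound remains. Fix $\kappa\in(0,1)$ and put $R^2=2(\alpha-1+\kappa)\log d$. We first find a direction in which no sample point exceeds $R+1$.

Write $Z_i=t_ie_1+Y_i$ with $Y_i\perp e_1$, and let $I=\{i:t_i>R\}$. Whp $|I|\leqslant d^{1-\kappa+o(1)}$ and $\max_i|t_i|\leqslant\log d$. Whp the matrix with rows $Y_i$, $i\in I$, also has smallest singular value at least $\sqrt d/2$. Let $u\perp e_1$ be the solution of least norm of $\ip u{Y_i}=-t_i$, $i\in I$. Then $\|u\|_2\leqslant d^{-\kappa/2+o(1)}$. Given the $t_i$, the vector $u$ is independent of the $Y_i$ with $i\notin I$. So whp $\ip u{Y_i}\leqslant1$ for all these $i$. The unit vector $x=(e_1+u)/\|e_1+u\|_2$ then satisfies $\ip x{Z_i}\leqslant R+1$ for every $i$.

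Let $m(z)=d^{-1}\sum_{j=1}^dz_j^+$. By Gaussian concentration, whp $m(Z_i)=1/\sqrt{2\pi}+o(1)$ for all $i$. On the other hand, $m(x)\leqslant d^{-1/2}$. Define
\[
h(z)=\Big(a\ip xz^+-(1-a)\,m(z)\Big)^+,\qquad a=\frac{1-\kappa}{\sqrt{2\pi}\,R}.
\]
This function lies in $\F_{2,d}$. Being nonnegative, it lies in $\F_{L,d}$ for every $L\geqslant2$. Whp it vanishes on the sample, and $h(x)\geqslant a-d^{-1/2}$. By \eqref{eq:Delta},
\[
\Delta\geqslant\frac{1-\kappa-o(1)}{\sqrt{\pi(\alpha-1+\kappa)\log d}}.
\]
Letting $\kappa\to0$ completes the proof.\qed

\end{document}
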